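# Distributional Autoencoders Know the Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

The Distributional Principal Autoencoder (DPA) selects a nonlinear first principal component by minimizing the variability of the data given the code. We characterize this component when the encoder ranges over all $L$-Lipschitz maps, the code is read with finite precision, and $L\to\infty$. First, we find the exact asymptotics of the optimal loss. The ranked first coordinate of every near-optimal encoder converges, along subsequences, to a minimizer of an explicit functional of the weighted areas of its level sets. Two exact relations between this geometry and the data density follow. Second, for Boltzmann data at low temperature, each connected component of an energy sublevel set becomes an interval of the code, however small its probability. The code therefore contains the whole tree of metastable states, and a level set passes through each transition state at which two of them merge. Ordinary least-squares autoencoders are a special case.

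## 1 Introduction

Shen and Meinshausen [1] proposed DPA as a nonlinear counterpart of PCA. Leban [2] asked how the data density shapes the level sets of an optimal encoder, and observed that the first component follows the transition pathway of the Müller–Brown potential. Lelièvre et al. [3] describe the same puzzle for ordinary autoencoders: a variance criterion has no evident reason to detect rare transitions, yet it often appears to. Both analyses use first-order conditions for an unconstrained objective. For a scalar code, that objective has no minimizer (Remark 1).

We study the global optimum under a capacity constraint. A continuous encoder that gives a value to a point $y$ must give the same value to an entire hypersurface separating smaller codes from larger ones. Data near that hypersurface are decoded to $y$, so each code value has a price: a weighted area of its level set. We prove that these prices govern the large-capacity limit exactly. They force level sets into regions of low density, and this is how the variance criterion detects barriers.

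Section 2 states the limit theorem and the relations with the density. Section 3 treats Boltzmann data, and Section 4 gives examples. Sections 5 and 6 discuss earlier work and limitations. The proofs are in Appendix A.

## 2 The optimal first component solves an isoperimetric problem

### 2.1 Background and preliminaries

**Assumption 1.** The data law $\mu$ on $\Omega=(0,1)^p$, $p\ge2$, has a density $\rho$ that is continuous and positive on $\bar\Omega$.

Fix $\beta\in(0,2]$ and put
$$\theta=\frac{\beta}{p+\beta}.$$
We write $|\cdot|$ for volume and $\sigma$ for $(p-1)$-dimensional area.

**Definition 1 (DPA at capacity $L$).** An encoder $e:\Omega\to\mathbb R^q$ has capacity $L$ if each coordinate is $L$-Lipschitz. The decoder reads the integer parts of the coordinates. For $X\sim\mu$, let $Y,Y'$ be independent draws from the law of $X$ given $\lfloor e_{1:k}(X)\rfloor$. Set
$$D(e_{1:k})=\tfrac12\,\mathbb E\|Y-Y'\|^\beta,\qquad \mathcal D(e)=\sum_{k=1}^q\omega_kD(e_{1:k}),$$
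where $q\ge1$, $\omega_1=1$ and $\omega_k\ge0$ are fixed. Let $\mathcal D^*(L)$ be the infimum of $\mathcal D$ at capacity $L$. A sequence of encoders with capacities $L\to\infty$ is *near-optimal* if $\mathcal D(e)\le(1+o(1))\mathcal D^*(L)$.

Equivalently, the encoder is $1$-Lipschitz and the code is stored with precision $1/L$. The energy score is proper [4], so $D$ is the DPA loss with the best decoder [1]. For $\beta=2$ it is the mean squared error of an ordinary autoencoder with the best decoder.

**Remark 1 (A restriction is necessary).** Suppose that a scalar code is read exactly. Smooth encoders taking distinct constant values on slightly shrunken grid cubes have arbitrarily small loss. Zero loss requires injectivity off a null set. For a Lipschitz encoder, the coarea formula would then give $\int\|\nabla e\|=0$, a contradiction. So the infimum is zero and is not attained.

**Definition 2 (Orderings and their cost).** For a measurable $E\subset\Omega$ and $y\in\bar\Omega$, let
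$$W(y,E)=\int_{\partial E}\|x-y\|^\beta\rho(x)\,d\sigma(x).$$
Here $\partial E$ is the reduced boundary in $\Omega\setminus\{y\}$, and $W=\infty$ if $E$ does not have locally finite perimeter there [5]. An *ordering* is a measurable $u:\Omega\to\mathbb R$ with $|\{u=t\}|=0$ for all $t$. Write $E_t=\{u<t\}$ and $W_u(y)=W(y,E_{u(y)})$. The cost of $u$ is
$$\boxed{G(u)=\int_\Omega\rho(y)^{1-\theta}\,W_u(y)^\theta\,dy.}$$

The cost depends only on the order that $u$ induces. We may therefore *normalize* $u$ so that $u(X)$ is uniform on $[0,1]$.

The *cells* of an encoder are the sets $C_j=\{\lfloor e_1\rfloor=j\}$ of positive mass. The *rank* of $C_j$ is $t_j=\mu\{e_1<j\}$, and $u_L$ is the function equal to $t_j$ on $C_j$. The *center* $y_j$ is any minimizer of $\int_{C_j}\|x-y\|^\beta d\mu(x)$ over $y\in\bar\Omega$.

### 2.2 Results

**Theorem 1 (The limit of optimal encoders).** There is a constant $\kappa=\kappa(p,\beta)\in(0,\infty)$ such that the following hold under Assumption 1.

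**(a)** $G$ attains its minimum $G^*\in(0,\infty)$, and
$$\boxed{\mathcal D^*(L)=(\kappa G^*+o(1))\,L^{-\theta}.}$$

**(b)** Every near-optimal sequence has a subsequence along which $u_L$ converges in measure to a normalized minimizer of $G$.

The form of $G$ comes from a balance. Placing $m$ centers per unit volume near $y$ leaves a local error proportional to $\rho(y)m^{-\beta/p}$. Each center also captures a layer of thickness at least $1/L$ along its level set, at a cost $W_u(y)/L$. Minimizing the sum over $m$ gives the integrand of $G$. The limit does not depend on the number of later coordinates or on their weights.

**Theorem 2 (Geometry and density).** Let $u$ be a limit as in Theorem 1(b).

**(a)** Along the same subsequence, for every $\varphi\in C_c(\bar\Omega\times(0,1))$,
$$L^{\theta-1}\sum_j\varphi(y_j,t_j)\to\int\varphi(y,u(y))\,m(y)\,dy,$$
where the density of centers $m$ is given by
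$$\boxed{\rho(y)=\Big(\frac{m(y)}{\kappa\theta}\Big)^{1+\beta/p}W_u(y).}\tag{1}$$

**(b)** Suppose that $\rho\in C^1(\bar\Omega)$, with score $s=\nabla\log\rho$. Draw $Y$ with density proportional to $\rho^{1-\theta}W_u^\theta$. Then draw $Y'$ on $\partial E_{u(Y)}$ with $\sigma$-density proportional to $\|x-Y\|^\beta\rho(x)$, and let $n$ be the unit normal at $Y'$. For every $\xi\in C_c^1(\Omega;\mathbb R^p)$,
$$
\begin{aligned}
&\mathbb E\big[(1-\theta)\,s(Y)\cdot\xi(Y)+\theta\,s(Y')\cdot\xi(Y')\big]\\
&\quad=-\mathbb E\Big[\operatorname{div}\xi(Y)+\theta\big(\operatorname{div}\xi-n^\top(\nabla\xi)n\big)(Y')+\theta\beta\frac{(Y'-Y)\cdot(\xi(Y')-\xi(Y))}{\|Y'-Y\|^2}\Big].
\end{aligned}\tag{2}
$$
In particular, the law of $(Y,Y',n)$ determines the score.

Neither statement assumes that $u$ is smooth, or even continuous.

To compare with [2], take $\beta=2$. Let $Z$, $c$ and $V$ be the mass, mean and unnormalized variance of $\rho\,d\sigma$ on a level set. Then $W_u(y)=Z\|y-c\|^2+V$. Where $u$ is smooth with nonzero gradient, differentiating (1) along a level set gives
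$$s(y)=\Big(1+\frac2p\Big)\nabla\log m(y)+\frac{2(y-c)}{V/Z+\|y-c\|^2}$$
in the tangential directions. The identity in [2] contains a similar fraction. It concerns the normal directions, has a minus sign in the denominator, and has no term for the density of centers.

## 3 At low temperature, every basin is an interval of the code

### 3.1 Background and preliminaries

Let $U:\bar\Omega\to\mathbb R$ be Lipschitz with $\min U=0$, and let $\rho\propto e^{-U/T}$.

**Definition 3 (Basin).** A basin at level $H$ is a connected component of $\{x\in\Omega:U(x)<H\}$. We consider only levels with $|\{U=H\}|=0$, which excludes at most countably many.

Any two basins are nested or disjoint. They form the cluster tree of the density [6], known in chemistry as the disconnectivity graph [7]. As $T\to0$, a basin lying above the minimum energy has exponentially small probability, and so does the outer part of every basin. We therefore measure errors by *volume*, which gives these regions full weight.

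### 3.2 Results

**Theorem 3 (Basins are intervals).** For each $T$, take any near-optimal sequence of encoders.

**(a)** For every basin $A$,
$$\boxed{\lim_{T\to0}\ \limsup_{L\to\infty}\ \min_{a,b\in\mathbb Z}\big|A\,\triangle\,\{a\le e_1<b\}\big|=0.}$$

**(b)** For any minimizers $u=u_T$ of $G$, we have $-T\log W_u\to U$ in Lebesgue measure as $T\to0$.

Part (a) says that the code traverses the tree depth first. Once it enters a basin, it exhausts that basin before leaving. Part (b) says that the weighted areas of the level sets recover the energy.

Part (a) also gives a form of score alignment. Suppose that $U$ is $C^1$ and $H$ is a regular value. The gradient of $\mathbf 1_{\{a\le e_1<b\}}$ is carried by two level sets of the encoder. It converges, in the sense of distributions on $\Omega$, to $(s/\|s\|)\,d\sigma$ on $\partial A$.

**Corollary 4 (Transition states).** Let $A\ne A'$ be basins at the same level whose closures meet at $x^*$, and let $\varepsilon>0$. For all small $T$, and then all large $L$, there is a threshold $z$ with the following properties:

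1. The test $e_1<z$ separates $A$ from $A'$, except on a set of volume at most $\varepsilon$.
2. The level set $\{e_1=z\}$ passes within distance $\varepsilon$ of $x^*$.

The proof compares an optimal ordering with one that lists $A$ first. The new cut costs only about $e^{-H/T}$. It removes every level set that crosses $A$ while encoding a point outside $A$, and those level sets cost exponentially more.

## 4 Examples

**Planar least squares.** For $p=\beta=2$, the optimal $N$-point quantization error of the unit square is asymptotic to $5/(18\sqrt3\,N)$ [8]. Hence $\theta=1/2$ and $\kappa=2\big(5/(18\sqrt3)\big)^{1/2}\approx0.801$.

**A Gaussian well.** If $U$ is a positive definite quadratic centered in $\Omega$, its low basins are ellipsoids. Intervals of a linear code correspond to slabs. At low temperature and large capacity, the optimal first component is therefore not a monotone function of the PCA coordinate.

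**The Müller–Brown potential.** Take a square containing the three wells up to the energy of the higher saddle. The two shallower wells merge first, so they are adjacent in the code and the deepest well lies on one side of them. A level set passes through each of the two saddles. This agrees with the experiment in [2]. The theorem does not say which shallow well is next to the deepest one.

## 5 Related work

Stationary least-squares autoencoders are closely related to principal curves [9], which are saddle points of the reconstruction error [10]. Lelièvre et al. [3] argue formally that a stationary decoder approaches a minimum energy path at low temperature. Lu, Qiu and Xie [11] prove, in a two-state model, that PCA and a restricted family of autoencoders can lose the identity of the states. Theorem 3 gives the opposite conclusion at large capacity.

Shannon [12] observed that accurate dimension-reducing codes must be discontinuous. Kvalheim and Sontag [13] confine topological obstructions to autoencoding to a set of small measure, and Cohen et al. [14] study worst-case approximation by Lipschitz encoders and decoders. Theorem 1 finds the exact cost of the exceptional set for a scalar code and determines where it lies.

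The local part of our analysis is Zador's theory [8, 15]. Lemma A.2 adapts its standard proof to the energy score, in a Lagrangian form like that of [16]. Mosconi and Tilli [17] obtain a variational limit for long curves fitted to a density. There the assignment of points to the curve is unconstrained, and no area term arises. The link between linear orderings and isoperimetry goes back to Harper [18]; see also [19]. Random thresholding and uncrossing, both used below, are standard tools for graph cuts.

Minimizing Boltzmann-weighted area is the principle of variational transition state theory [20]. Orderings in which clusters are contiguous are built deliberately by OPTICS [21] and by the progress index [22]. Here both structures emerge from the reconstruction loss.

## 6 Discussion

At large capacity, the first nonlinear principal component is selected by the weighted areas of its level sets. This gives a mechanism by which a reconstruction loss on equilibrium data finds metastable states and the barriers between them.

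The results concern population optima and full-dimensional densities on a cube. They describe the first coordinate only, and they do not assert that the minimizer of $G$ is unique. In Theorem 3 the capacity tends to infinity before the temperature tends to zero, and we give no bound on the capacity needed. We also do not prove that the decoder follows a minimum energy path. What is recovered is the tree of basins, the energy, and the points where basins merge.

## A Theoretical appendix

### A.1 Notation summary

| Symbol | Meaning |
|---|---|
| $C_j,\ t_j,\ y_j$ | Cell of the first coordinate, its rank, its center |
| $u_L$ | Ranked first coordinate |
| $E_t$ | Sublevel set $\{u<t\}$ of an ordering |
| $W_u(y)$ | Weighted area of $\partial E_{u(y)}$, seen from $y$ |
| $\theta$ | $\beta/(p+\beta)$, so that $(1-\theta)(1+\beta/p)=1$ |

We use the coarea formula, BV compactness and the Poincaré inequality in their standard forms [5]. Positive constants $c,C$ may change from line to line.

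By Schoenberg's theorem [23], there is a map $\Phi$ from $\mathbb R^p$ into a Hilbert space $\mathcal H$ with $\|\Phi(x)-\Phi(y)\|^2=\|x-y\|^\beta$. Hence
$$D(e)=\min_{(c_j)\subset\mathcal H}\int\|\Phi(x)-c_{\lfloor e(x)\rfloor}\|^2d\mu(x),\tag{3}$$
and the minimum is attained at the cell means of $\Phi$.

### A.2 Proofs of Section 2

#### A.2.1 Two lemmas

**Lemma A.1.**

**(a)** If $y_n\to y$ and $F_n\to F$ in measure, then $\liminf W(y_n,F_n)\ge W(y,F)$. This remains true if balls $B(y_n,r_n)$ with $r_n\to0$ are omitted from the integrals.

**(b)** Let $Q\subset\Omega$ be an open cube of side $\ell$, and let $v=\min(|Q\cap E|,|Q\setminus E|)/|Q|$. For every $y$ with $W(y,E)<\infty$,
$$\int_{Q\cap\partial E}\|x-y\|^\beta d\sigma\ge c\,\ell^{p-1+\beta}v^{1+\beta/p}.$$

*Proof.* (a) $W(y,F)$ is the supremum of $\int_F\operatorname{div}\xi$ over the fields $\xi\in C_c^1(\Omega\setminus\{y\})$ with $\|\xi(x)\|\le\|x-y\|^\beta\rho(x)$. For such a field and any $\varepsilon\in(0,1)$, the field $(1-\varepsilon)\xi$ is eventually admissible for $y_n$ and vanishes on $B(y_n,r_n)$.

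(b) Rescale to $\ell=1$, and assume that $|Q\cap E|=v$. Choose $R$ with $|B(y,R)|=v/2$, and let $B=\bar B(y,c_0R)$. For $x\notin B(y,R)$, the points $x'\in Q$ whose segment to $x$ meets $B$ lie in a cone of half-angle $\arcsin c_0$. For small $c_0=c_0(p)$ they have volume at most $1/4$. So the pairs $x\in E$, $x'\notin E$ in $Q$ whose segment avoids $B$ have measure at least $v/8$.

Integration along segments gives
$$\iint_{[x,x']\cap B=\emptyset}|f(x)-f(x')|\,dx\,dx'\le C\int_{Q\setminus B}\|\nabla f\|$$
for smooth $f$, and hence for BV functions. With $f=\mathbf 1_E$ we get $\sigma(\partial E\cap Q\setminus B)\ge cv$. Outside $B$ the weight is at least $cv^{\beta/p}$. ∎

For $f\ge0$ in $L^1(\Omega)$ and $\tau>0$, define
$$\Lambda(f,\tau)=\inf_{\mathcal C\subset\mathcal H\text{ finite}}\Big\{\int\min_{c\in\mathcal C}\|\Phi(x)-c\|^2f(x)\,dx+\tau\,\#\mathcal C\Big\},$$
with $\Lambda(0,\tau)=0$. Put $\kappa=\inf_\tau\tau^{-\theta}\Lambda(1,\tau)$.

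**Lemma A.2.** We have $0<\kappa<\infty$. If $f_\tau\ge0$ and $f_\tau\to f$ in $L^1$ as $\tau\to0$, then
$$\tau^{-\theta}\Lambda(f_\tau,\tau)\to\kappa\int f^{1-\theta}.$$

*Proof.* Given $c\in\mathcal H$, let $\Phi(y)$ be a nearest point to $c$ in $\Phi(\bar\Omega)$. The triangle inequality gives
$$\|\Phi(x)-c\|^2\ge\tfrac14\|x-y\|^\beta\qquad(x\in\bar\Omega).\tag{4}$$
So a cell of volume $v$ has loss at least a constant times $v^{1+\beta/p}$. By convexity, $\Lambda(1,\tau)\ge\inf_N(cN^{-\beta/p}+\tau N)$, and thus $\kappa>0$.

The infimum defining $\Lambda$ can be taken over partitions, whose loss depends only on pairwise distances. For a cube $Q$ of side $\ell$, it follows that
$$\Lambda(a\mathbf 1_Q,\tau)=a\ell^{p+\beta}\Lambda\big(1,\tau/(a\ell^{p+\beta})\big).$$
Also, $\Lambda$ is monotone in both arguments and subadditive in $f$. Subdividing $\Omega$ gives $\Lambda(1,\tau M^{-p-\beta})\le M^{-\beta}\Lambda(1,\tau)$ for all integers $M\ge1$. By monotonicity, $\tau^{-\theta}\Lambda(1,\tau)\to\kappa$. The claim follows for $f_\tau=f=a\mathbf 1_Q$.

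Next let $f=\sum a_i\mathbf 1_{Q_i}$, with finitely many cubes at mutual distance at least $d>0$. Subadditivity gives the upper bound. For the lower bound, assign a center to $Q_i$ if its distance from $\Phi(Q_i)$ is less than $d^{\beta/2}/2$. No center is assigned twice. Give each cube an additional fixed net with squared error at most $d^\beta/4$. This shows that $\sum_i\Lambda(a_i\mathbf 1_{Q_i},\tau)\le\Lambda(f,\tau)+O(\tau)$.

Such functions are dense among nonnegative $L^1$ functions. A uniform grid of centers gives
$$|\Lambda(f,\tau)-\Lambda(g,\tau)|\le\Lambda(|f-g|,\tau)\le C\tau^\theta\|f-g\|_1^{1-\theta}+C\tau,$$
which completes the proof. ∎

#### A.2.2 Compactness and the lower bound

**Proposition A.3.** Take scalar encoders $e$ with capacities $L\to\infty$ and $D(e)=O(L^{-\theta})$. Along a subsequence, $u_L$ converges in measure to a normalized ordering $u$. Along any such subsequence,
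$$\liminf\Big[L^\theta D(e)+L^{\theta-1}\sum_j\varphi(y_j,t_j)\Big]\ge\kappa\int\rho^{1-\theta}\big(W_u(y)+\varphi(y,u(y))\big)^\theta dy\tag{5}$$
for every $\varphi\in C_c(\bar\Omega\times(0,1))$ with $|\varphi(y,t)|\le W(y,E_t)/8$.

*Proof.* Let $c_j$ be the cell means in (3), and put $\operatorname{err}(x)=\|\Phi(x)-c_j\|^2$ on $C_j$. The point $\Phi(y_j)$ is nearest to $c_j$ in $\Phi(\bar\Omega)$, so (4) applies with $y=y_j$. Since $\|\nabla e\|\le L$, the coarea formula gives, for $f\ge0$,
$$L\int_{C_j}f\,d\mu\ge\int_j^{j+1}\!\!\int_{\partial\{e<z\}}f\rho\,d\sigma\,dz.\tag{6}$$
For $z\in(j,j+1)$ we also have, up to null sets,
$$\{u_L<t_j\}\subset\{e<z\}\subset\{u_L\le t_j\}.\tag{7}$$

*Step 1: compactness.* By (4) and (6), there are sets $F_j=\{e<z_j\}$ with $z_j\in(j,j+1)$ and
$$\sum_jW(y_j,F_j)\le4LD(e)=O(L^{1-\theta}).$$
Each cell has loss at least $c\mu(C_j)^{1+\beta/p}$. Hence $\max_j\mu(C_j)\to0$. By convexity, any family of cells with total mass at least $v$ has at least $c(v)L^{1-\theta}$ members.

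For each open rational interval $I\subset(0,1)$ and large $L$, we can therefore choose $j$ with $t_j\in I$ and $W(y_j,F_j)\le C(I)$. Pass to a subsequence on which $y_j$ converges. BV compactness away from its limit makes $F_j$ converge in measure to a set $F^I$ with $\mu(F^I)\in\bar I$. A diagonal argument handles all $I$ at once.

The sets $F^I$ are nested up to null sets, and their masses are dense in $[0,1]$. So $u(x)=\inf\{\mu(F^I):x\in F^I\}$, with $\inf\emptyset=1$, is a normalized ordering. It satisfies $u\le\mu(F^I)$ on $F^I$ and $u\ge\mu(F^I)$ almost everywhere else. Comparing with (7) for finitely many sets with $\varepsilon$-dense masses shows that $u_L\to u$ in measure.

*Step 2: the price of a cell.* Call $x$ *good* if $\operatorname{err}(x)\le L^{-\theta/2}$, and *bad* otherwise. The bad points have mass $o(1)$. Call a cell *active* if it contains a good point, and put
$$w_j=L\int_{C_j\cap\text{bad}}\operatorname{err}\,d\mu.$$
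Let $r_L=L^{-\theta/(4\beta)}$. For large $L$, all points of $C_j\setminus B(y_j,r_L)$ are bad by (4). If the cell is active, then $\|\Phi(y_j)-c_j\|^2\le L^{-\theta/2}$, so these points satisfy $\operatorname{err}(x)\ge(1-o(1))\|x-y_j\|^\beta$.

Now apply (6), (7) and Lemma A.1(a). For any sequence of cells with $(y_j,t_j)\to(y,t)$,
$$\liminf w_j\ge\tfrac14W(y,E_t),\qquad\text{and}\qquad\liminf w_j\ge W(y,E_t)\ \text{ if the cells are active}.\tag{8}$$
By Lemma A.1(b), $W(y,E_t)$ has a positive lower bound on the support of $\varphi$. So for large $L$, every cell satisfies $w_j+\varphi(y_j,t_j)\ge0$.

*Step 3: localization.* Take finitely many disjoint closed boxes $R_i\subset\bar\Omega\times[0,1]$ and numbers
$$0<\tau_i<\min_{(y,t)\in R_i}\big(W(y,E_t)+\varphi(y,t)\big).$$
Let $S_{i,L}$ be the set of good $x$ with $(x,u_L(x))\in R_i$, and let $J_i$ index the cells that meet it. For $j\in J_i$, the point $(y_j,t_j)$ lies within $o(1)$ of $R_i$. For large $L$ the sets $J_i$ are therefore disjoint, and (8) gives $w_j+\varphi(y_j,t_j)\ge\tau_i$ on $J_i$. Hence
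$$D(e)+\frac1L\sum_j\varphi(y_j,t_j)\ge\sum_i\Big[\int_{S_{i,L}}\operatorname{err}\,d\mu+\frac{\tau_i}L\#J_i\Big]\ge\sum_i\Lambda\Big(\rho\mathbf 1_{S_{i,L}},\frac{\tau_i}L\Big).$$
The sets $S_{i,L}$ converge in measure to $S_i=\{x:(x,u(x))\in R_i\}$. By Lemma A.2, the left side of (5) is at least $\kappa\sum_i\tau_i^\theta\int_{S_i}\rho^{1-\theta}$.

Finally, use slightly shrunken dyadic boxes and refine them. The point $(x,u(x))$ avoids their boundaries for almost every $x$, and $W(y,E_t)+\varphi(y,t)$ is lower semicontinuous. Monotone convergence gives (5). ∎

#### A.2.3 The upper bound

A general ordering may have infinite perimeter near the point being encoded, where the weight vanishes. We first replace it by a finite polyhedral ordering. A *polyhedron* is a finite union of full-dimensional convex polytopes.

**Lemma A.4.** Let $u$ be an ordering with $G(u)<\infty$, and let $\zeta>0$. For all small $h$, we can divide $\bar\Omega$ into polyhedra $P_1,\dots,P_n$ with disjoint interiors, each contained in an axis-parallel cube of side $h$ and of boundary area at most $C(p)$, so that
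$$\sum_iW_i^\theta\int_{P_i}\rho^{1-\theta}\le G(u)+\zeta.$$
Here
$$\Gamma_i=\bigcup_{a\le i<b}P_a\cap P_b,\qquad W_i=\int_{\Gamma_i}\max_{y\in P_i}\|x-y\|^\beta\rho(x)\,d\sigma(x).$$

*Proof.* Normalize $u$. Put $\eta=h^{3/2}$ and $r=h^\gamma$, where $2/(p+\beta)<\gamma<1$. Then $h^2\ll\eta\ll h\ll r$ and $r^{p+\beta}\ll h^2$. All $o(1)$ terms below are uniform as $h\to0$.

*Step 1: smoothing.* Extend a function on $\Omega$ by reflections in the faces. Convolve it with a radial mollifier $\phi_\eta$ supported in $B(0,\eta)$, and interpolate affinely on a standard simplicial grid of mesh $h^2$. This defines an operator
$$\mathcal Af(x)=\int_\Omega A(x,x')f(x')\,dx',\qquad A\ge0,\quad\mathcal A1=1.$$

Let $k=\phi_\eta+Ch^2\eta^{-p-1}\mathbf 1_{B(0,2\eta)}$. Let $K(x,x')$ be the sum of $k(x-x'')$ over all reflected copies $x''$ of $x'$. Then $K$ vanishes when $\|x-x'\|>2\eta$, and $\int_\Omega K(x,x')\,dx=\int k=1+o(1)$. The bound $\|\nabla\phi_\eta\|\le C\eta^{-p-1}$ controls the interpolation errors. It gives $A\le K$ and, for $f=\mathcal A\mathbf 1_E$,
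$$\|\nabla f(x)\|\le\int_{\partial E}K(x,x')\,d\sigma(x').$$
The Poincaré inequality gives
$$\min(f,1-f)(x)\le C\eta^{1-p}\sigma\big(\partial E\cap B(x,2\eta)\big).$$
Both bounds hold wherever $E$ has finite perimeter in $\Omega\cap B(x,2\eta)$.

Put $g_y(x)=\rho(x)(\|x-y\|+\sqrt p\,h)^\beta\mathbf 1_{\{\|x-y\|>r\}}$. If $\|x-x'\|$ and $\|y-y'\|$ are at most $2\eta$, then $g_y(x)\le(1+o(1))\rho(x')\|x'-y'\|^\beta$. Since $\eta/h\to0$, Fubini's theorem yields
$$\int_\Omega g_y\Big(\|\nabla f\|+\frac{2p}h\min(f,1-f)\Big)dx\le(1+o(1))\,W(y',E)\quad\text{if }\|y-y'\|\le2\eta.\tag{9}$$

*Step 2: random thresholds.* Let $f_a=\mathcal A\mathbf 1_{E_{a/N}}$, so that $0=f_0\le\dots\le f_N=1$. The operator $\mathcal A$ is bounded from $L^1$ to $W^{1,\infty}$. We can thus choose $N$ so that $\mathcal A\mathbf 1_{E_t}$ is within $h^2$ of both $f_{a-1}$ and $f_a$ in $W^{1,\infty}$ whenever $t\in I_a=[(a-1)/N,a/N)$.

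Take a uniformly shifted grid of cubes $Q$ of side $h$, and independent uniform thresholds $\lambda_Q\in(0,1)$. The pieces are the closures of the nonempty sets
$$P_{a,Q}=\Omega\cap Q\cap\{f_{a-1}<\lambda_Q<f_a\},$$
listed by $a$ and then lexicographically by $Q$. Almost surely they cover $\bar\Omega$. In each cube $Q'$, the union of the pieces up to $(a,Q)$ is $\{f_a>\lambda_{Q'}\}$ or $\{f_{a-1}>\lambda_{Q'}\}$, up to a null set. Which case occurs does not depend on the thresholds.

In each simplex, the boundary of a piece or of such a union lies in at most $C(p)$ hyperplanes. Its area in a ball of radius $R\ge h$ is therefore at most $CR^p/h^2$. So each piece has boundary area at most $Ch^{p-2}\le C$. Also, for $y\in P_i$, the ball $B(y,r)$ contributes at most $Cr^{p+\beta}/h^2=o(1)$ to $W_i$.

*Step 3: the expected cost.* Fix $y$ and $a$, and let $Q$ be the grid cube containing $y$. Given the shift, the event $y\in P_{a,Q}$ depends only on $\lambda_Q$. Its probability is
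$$f_a(y)-f_{a-1}(y)=\int_{u(y')\in I_a}A(y,y')\,dy',\tag{10}$$
which does not depend on the shift. The part of $\Gamma_{a,Q}$ outside $B(y,r)$ depends only on the shift and the other thresholds. It is therefore independent of this event.

Take any $y'$ with $\|y-y'\|\le2\eta$ and $u(y')\in I_a$, and let $f=\mathcal A\mathbf 1_{E_{u(y')}}$. We bound the expectation of $\int_{\Gamma_{a,Q}}g_y\,d\sigma$.

- Inside the cubes, the coarea formula gives at most $\int g_y\|\nabla f\|+o(1)$.
- At a point of a grid face, the two sides disagree with probability at most $2\min(f,1-f)+2h^2$. Averaging over the shift turns an integral over the faces into $p/h$ times the integral over $\Omega$.

By (9),
$$\mathbb E[W_{a,Q}\mid y\in P_{a,Q}]\le(1+o(1))W_u(y')+o(1).$$
Jensen's inequality, (10) and $\int A(y,y')\,dy\le1+o(1)$ now give
$$\mathbb E\sum_iW_i^\theta\int_{P_i}\rho^{1-\theta}\le\iint A(y,y')\rho(y)^{1-\theta}\big((1+o(1))W_u(y')+o(1)\big)^\theta dy\,dy'\le G(u)+o(1).$$
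Some realization satisfies this bound. ∎

**Proposition A.5.** For every ordering $u$, $\limsup L^\theta\mathcal D^*(L)\le\kappa G(u)$.

*Proof.* Assume that $G(u)<\infty$, and fix $\zeta>0$. Choose $\tau_0>0$ and a partition of the unit cube into $n_0$ cells whose loss $d_0$ under Lebesgue measure satisfies
$$d_0+\tau_0n_0\le(\kappa+\zeta)\tau_0^\theta.$$
By uniform continuity of $\Phi$, we may take each cell to be a union of cubes from a fixed fine grid. Call this partition the *pattern*. Then choose a small $h$ and take the pieces of Lemma A.4. Constants $C$ may depend on the pattern and on $\rho$, but not on $h$. The $o(\cdot)$ and $O(\cdot)$ terms refer to $L\to\infty$ with the pieces fixed.

*Step 1: cells.* Let $\rho_i=\max_{P_i}\rho$ and $\tau_i=W_i+\zeta$. Define $\varepsilon_i$ by $\tau_0\rho_i\varepsilon_i^{p+\beta}=\tau_i/L$. Cover $P_i$ by the grid tiles of side $\varepsilon_i$ that meet it, and copy the pattern into each tile. This creates $n_i=(1+o(1))n_0|P_i|\varepsilon_i^{-p}$ cells, a number of order $L^{1-\theta}$.

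Use the Lebesgue mean of $\Phi$ over each cell as its center in (3). The resulting loss $d_i$ on $P_i$ is at most $(1+o(1))\rho_i|P_i|d_0\varepsilon_i^\beta$. Hence
$$d_i+\frac{\tau_in_i}L\le(\kappa+\zeta+o(1))\,|P_i|\,\rho_i^{1-\theta}\Big(\frac{\tau_i}L\Big)^\theta.\tag{11}$$

*Step 2: a Lipschitz code on each piece.* Number these cells from $0$ to $n_i-1$, taking the tiles in lexicographic order. Let $g_i(x)$ be the number of the cell containing $x$. A layer of tiles has at most $N_i=C(h/\varepsilon_i)^{p-1}$ cells, so
$$|g_i(x)-g_i(x')|\le N_i\big(2+\|x-x'\|/\varepsilon_i\big),\qquad N_i/\varepsilon_i=o(L).$$
Define the $L$-Lipschitz function
$$\psi_i(x)=\min\Big\{\inf_{x'\in P_i}\big(g_i(x')+L\|x-x'\|\big),\ L\operatorname{dist}(x,\mathbb R^p\setminus P_i)\Big\}.$$
It vanishes off $P_i$, and $0\le\psi_i\le g_i$ on $P_i$. For large $L$, we have $\psi_i=g_i$ except within $4N_i/L$ of a hyperplane of the scaled fine grid, or within $n_i/L$ of $\partial P_i$. The exceptional part of $P_i$ has volume at most $Cn_i/L$.

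*Step 3: joining the pieces.* Put $b_i=n_1+\dots+n_{i-1}$ and
$$e_1(x)=\min_i\big\{b_i+\psi_i(x)+L\operatorname{dist}(x,P_i)\big\}.$$
Each term is continuous and has gradient at most $L$ almost everywhere, so $e_1$ is $L$-Lipschitz. Let $x$ be interior to $P_j$. Either $e_1(x)=b_j+\psi_j(x)$, or $x$ belongs to one of the sets
$$S_{ilj}=\{x\in P_j:\ b_l\le b_i+L\operatorname{dist}(x,P_i)<b_{l+1}\},\qquad i\le l\le j,\quad i<j,$$
and $e_1(x)\in[b_l,b_{l+1})$. A point with code in $[b_l,b_{l+1})$ has squared error at most $\max_{y\in P_l}\|x-y\|^\beta+o(1)$.

Remove an $O(L^{-\theta})$-neighborhood of the codimension-two faces of a common polyhedral subdivision. Its volume is $O(L^{-2\theta})$. What remains of $S_{ilj}$ consists of flat layers of thickness $n_l/L$ parallel to the common facets of $P_i$ and $P_j$. Thus, for continuous $f$,
$$\int_{S_{ilj}}f\,dx=\frac{n_l}L\Big(\int_{P_i\cap P_j}f\,d\sigma+o(1)\Big).$$
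For fixed $l$, the sets with $i\le l<j$ cost at most $(W_l+o(1))n_l/L$. The sets with $j=l$, together with the exceptional part of $P_l$ from Step 2, cost at most $Ch^\beta n_l/L$. All remaining points of $P_l$ receive their intended code and cost at most $d_l$. If $Ch^\beta\le\zeta$, then (11) gives
$$\limsup L^\theta D(e_1)\le(\kappa+\zeta)\sum_i|P_i|\,\rho_i^{1-\theta}(W_i+\zeta)^\theta.\tag{12}$$

*Step 4: later coordinates.* The points that miss their intended code lie in a set $B$ of volume $O(L^{-\theta})$ whose boundary is contained in $O(L^{1/(p+\beta)})$ hyperplanes. Indeed, take the slabs of Step 2 within each piece, and slabs of width $O(L^{-\theta})$ around the facets.

Fix an integer $M$. On $B$, let $g(x)\in\{M^p,\dots,2M^p-1\}$ label the grid cube of side $1/M$ containing $x$. On $P_i\setminus B$, let $g(x)\in\{0,\dots,M^p-1\}$ label the subcube of side $\varepsilon_i/M$ containing $x$ within its tile. Put
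$$e_2(x)=\inf_{x'}\big(g(x')+L\|x-x'\|\big).$$
Then $e_2=g$ outside a set of volume $O(L^{-1+1/(p+\beta)})$, which is $o(L^{-\theta})$ because $p\ge2$. Where $e_2=g$, the pair of codes locates $x$ within $\sqrt p/M$ on $B$, and within $\sqrt p\,\varepsilon_i/M$ on $P_i\setminus B$. Therefore $\limsup L^\theta D(e_{1:2})\to0$ as $M\to\infty$. Set all further coordinates to zero.

It follows that $\limsup L^\theta\mathcal D^*(L)$ is at most the right side of (12). Let $h\to0$ and then $\zeta\to0$, and use Lemma A.4. ∎

#### A.2.4 Proof of Theorem 1

The ordering $u(x)=x_1$ has finite cost. By Proposition A.5, $\limsup L^\theta\mathcal D^*(L)\le\kappa\inf G<\infty$. Take any near-optimal sequence. Since $D(e_1)\le\mathcal D(e)$, Proposition A.3 with $\varphi=0$ gives a subsequence and a limit $u$ with
$$\kappa G(u)\le\liminf L^\theta D(e_1)\le\limsup L^\theta\mathcal D(e)\le\kappa\inf G.$$
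Equality holds throughout. So $u$ is a minimizer, and both $L^\theta D(e_1)$ and $L^\theta\mathcal D(e)$ tend to $\kappa G^*$. The sequence of capacities was arbitrary, and $G^*>0$ by Lemma A.1(b). ∎

#### A.2.5 Proof of Theorem 2

(a) On the support of $\varphi$, the function $W(y,E_t)$ has a positive lower bound. So (5) applies to $\alpha\varphi$ for all small $\alpha$ of either sign. Subtract $L^\theta D(e_1)\to\kappa G(u)$, divide by $|\alpha|$, and let $\alpha\to0$ from both sides. This gives
$$L^{\theta-1}\sum_j\varphi(y_j,t_j)\to\kappa\theta\int(\rho/W_u)^{1-\theta}\varphi(y,u(y))\,dy,$$
which is (1).

(b) For small $\alpha$, the map $\Psi=\mathrm{id}+\alpha\xi$ is a diffeomorphism of $\Omega$. The area formula gives
$$G(u\circ\Psi^{-1})=\int\rho(\Psi y)^{1-\theta}\det\nabla\Psi(y)\Big[\int_{\partial E_{u(y)}}\|\Psi x-\Psi y\|^\beta\rho(\Psi x)J(x)\,d\sigma(x)\Big]^\theta dy,$$
where $J$ is the tangential Jacobian of $\Psi$. Its derivative at $\alpha=0$ is $\operatorname{div}\xi-n^\top(\nabla\xi)n$. The logarithmic derivative in $\alpha$ of every factor is uniformly bounded, so we may differentiate under both integrals. The derivative vanishes at $\alpha=0$ by minimality, which is (2). Since $Y$ has a positive density, at most one continuous field $s$ satisfies (2) for all $\xi$. ∎

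### A.3 Proofs of Section 3

#### A.3.1 Proof of Theorem 3

Both $W$ and $G$ are homogeneous of degree one in $\rho$, and $cT^p\le\int e^{-U/T}\le1$. We may therefore work with $\rho=e^{-U/T}\le1$. Let $u$ be any normalized minimizer, and write $W=W_u$. The notation $a\lesssim b$ means $a\le CT^{-C}b$ for $T\le1$, with $C$ independent of $T$ and $u$.

Divide $\Omega$ into grid cubes of side $1/\lceil1/T\rceil$. On each of them $\rho$ varies by a bounded factor. For $y$ in a grid cube $Q$, let $v(y)$ be the smaller of the two volume fractions into which $E_{u(y)}$ divides $Q$. If $y$ is uniform on $Q$, then $v(y)$ is uniform on $[0,1/2]$. By Lemma A.1(b),
$$\int_{Q\cap\partial E_{u(y)}}\|x-y\|^\beta\rho\,d\sigma\gtrsim\rho(y)\,v(y)^{1+\beta/p}.\tag{13}$$

*Step 1: the cost of a cut.* Let $S$ be a union of closed grid cubes, and let $\Gamma=\Omega\cap\partial S$. Suppose that $\rho\le\eta$ on $\Gamma$, where $e^{-C/T}\le\eta\le1$. Then $W(y,S)\le b:=C\eta/T$ for all $y$.

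Let $W^{\rm own}(y)$ be the part of the integral $W(y)$ over the open side of $\Gamma$ containing $y$. Let $W^{\rm oth}(y)$ be the part over the other open side. Then $W\ge W^{\rm own}+W^{\rm oth}$. By concavity and (13),
$$\rho^{1-\theta}\big[(W^{\rm own}+b)^\theta-(W^{\rm own})^\theta\big]\le\min\big\{b^\theta,\ b\,(\rho/W^{\rm own})^{1-\theta}\big\}\lesssim\min\{1,\eta/v\}.$$
Since $\int_0^1\min(1,\eta/v)\,dv=\eta(1+\log(1/\eta))\lesssim\eta$, we obtain
$$\int_\Omega\rho^{1-\theta}\big[(W^{\rm own}+b)^\theta-(W^{\rm own})^\theta\big]\lesssim\eta.\tag{14}$$

*Step 2: rare points have cheap level sets.* Fix a grid cube $Q_0$ and let $\eta=\max_{Q_0}\rho$. Let $S$ be the union of the cubes with $\max\rho>\eta$. Then $\rho\le\eta$ on $\Gamma$ and outside $S$.

Consider the ordering that lists $S$ first, in the order of $u$, and then lists its complement in the order of $x_1$.

- For $y\in S$, the set preceding $y$ is $E_{u(y)}\cap S$. Its weighted area is at most $W^{\rm own}(y)+b$.
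- For $y\notin S$, the preceding set is $S\cup\{x_1<y_1\}$. Its weighted area is $\lesssim\eta$, and $\rho(y)\le\eta$.

By (14), the cost of this ordering exceeds $\int_S\rho^{1-\theta}W^\theta$ by at most $CT^{-C}\eta$. Minimality of $u$ gives $\int_{Q_0}\rho^{1-\theta}W^\theta\lesssim\eta$. Divide by $\eta$ and sum over $Q_0$:
$$\int_\Omega(W/\rho)^\theta dy\lesssim1.\tag{15}$$
By (13), (15) and Markov's inequality, $|\log(W/\rho)|\le C\log(2/T)$ outside a set of volume $O(T)$. This proves part (b).

*Step 3: level sets rarely cross a barrier.* Return to a general $S$ as in Step 1. List $S$ first and its complement second, each in the order of $u$. The set preceding $y$ is now $E_{u(y)}\cap S$ or $E_{u(y)}\cup S$, according to whether $y\in S$. In both cases its weighted area is at most $W^{\rm own}(y)+b$. Minimality and (14) give
$$\int\rho^{1-\theta}\big[W^\theta-(W^{\rm own})^\theta\big]\lesssim\eta.$$
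By concavity, the integrand is at least $\theta(\rho/W)^{1-\theta}W^{\rm oth}$. Hölder's inequality and (15) then yield
$$\int(W^{\rm oth})^\theta\le\Big(\int(\rho/W)^{1-\theta}W^{\rm oth}\Big)^\theta\Big(\int(W/\rho)^\theta\Big)^{1-\theta}\lesssim\eta^\theta.\tag{16}$$

*Step 4: the interval.* Let $A$ be a basin at level $H$, and let $S$ be the union of the closed grid cubes meeting $A$. Then $A$ lies in the interior of $S$. Since $\Omega\cap\bar A\setminus A\subset\{U=H\}$ is null, $|S\setminus A|\to0$.

A cube of $S$ with a face in $\Gamma$ meets both $A$ and $\Omega\setminus A$, so it contains a point where $U=H$. Hence (16) holds with $\eta=\min(1,Ce^{-H/T})$.

Fix $\varepsilon\in(0,|A|/2)$. Choose $I=[t_-,t_+]$ with
$$|A\cap\{u<t_-\}|=|A\cap\{u>t_+\}|=\varepsilon.$$
For $t\in I$, the set $E_t$ divides $A$ into two parts of volume at least $\varepsilon$.

Choose finitely many open cubes, compactly contained in $A$, whose union is connected and covers $A$ up to volume $\varepsilon/2$. They depend only on $A$ and $\varepsilon$, and $U\le H-\gamma$ on them for some $\gamma>0$. There is $\varepsilon'>0$, depending only on these cubes and $\varepsilon$, such that every $E_t$ with $t\in I$ divides one of them into two parts of volume at least $\varepsilon'$. Otherwise, for small $\varepsilon'$, the overlaps would force all the cubes to have their majority on the same side, and one part of $A$ would have volume less than $\varepsilon$.

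By Lemma A.1(b), almost every $y\notin S$ with $u(y)\in I$ therefore satisfies $W^{\rm oth}(y)\ge c(A,\varepsilon)e^{-(H-\gamma)/T}$. With (16), this gives
$$|A\,\triangle\,u^{-1}(I)|\le2\varepsilon+|S\setminus A|+C(A,\varepsilon)\,T^{-C}e^{-\theta\gamma/T}.\tag{17}$$
This bound holds for every minimizer $u$.

*Step 5: return to encoders.* Fix $T$, and pass to a subsequence realizing the limit superior in part (a). By Theorem 1, along a further subsequence $u_L$ converges in measure to a minimizer $u$. Since $u(X)$ has no atoms, $u_L^{-1}(I)\to u^{-1}(I)$ in measure. The rank is a nondecreasing function of $\lfloor e_1\rfloor$, so $u_L^{-1}(I)=\{a\le e_1<b\}$ up to a null set, for some integers $a,b$. The limit superior is thus at most the right side of (17). Let $T\to0$ and then $\varepsilon\to0$. ∎

#### A.3.2 Proof of Corollary 4

Let $B=\Omega\cap B(x^*,\varepsilon)$. Both $A\cap B$ and $A'\cap B$ have positive volume. Choose $\delta>0$ with $4\delta<\min(\varepsilon,|A\cap B|,|A'\cap B|)$.

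By Theorem 3, for small $T$ and large $L$ there are half-open intervals $I,I'$ whose preimages under $e_1$ differ from $A,A'$ by volume at most $\delta$. Then $|e_1^{-1}(I\cap I')|\le2\delta$, so neither interval contains the other. Suppose that $I$ starts first, and let $z$ be its right endpoint. We have $e_1<z$ on $A$ except on volume $\delta$, and $e_1\ge z$ on $A'$ except on volume $3\delta$. Both inequalities occur in the connected set $B$. By continuity, $e_1=z$ somewhere in $B$. ∎
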